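# Kronecker-Structured Compression of Rank-R Tensors to at Most 3R − 3 Modes With Preservation of All Canonical Polyadic Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A canonical polyadic decomposition (CPD) of a large tensor is often computed by compressing every mode, decomposing the result and expanding the factor matrices. Compression below the multilinear rank is usually justified by genericity or uniqueness assumptions on the tensor. We remove these assumptions for exact, noiseless decompositions. For every real or complex tensor of order $N\ge2$ and rank $R\ge1$, there are dimensions $P_n$, depending on the tensor, with $\sum_n(P_n-1)\le 2R-2+\min(R-1,N-2)$, such that a generic Kronecker-structured compression to these dimensions induces a bijection between the CPDs of the two tensors. For $N=3$ this gives $P_1+P_2+P_3\le2R+2$, the number in Kruskal's condition. The bound is sharp for $N\le3$ and for $N\ge3R-3$. To preserve only the rank, $\sum_n(P_n-1)\le2R-2$ suffices, and this is sharp for every order. Both results follow from an extension of the uniqueness theorems of Kruskal and of Lovitz and Petrov to arbitrary polyadic decompositions. Finally, given an exact solver for tensors with at most $4R-2$ nontrivial modes, we retrieve a CPD of any tensor of rank at most $R$ from a generic block row Kronecker-structured linear system.

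**Keywords:** tensor, canonical polyadic decomposition, uniqueness, compression, Kronecker, linear system

## 1. INTRODUCTION

Tensors in signal processing and data analysis are often too large to decompose directly. The usual remedy for the canonical polyadic decomposition (CPD) is to compress the tensor, decompose the compressed tensor and expand the result [1]. Compression with the multilinear singular value decomposition (MLSVD) is lossless for every tensor. However, for a tensor of order $N$ and rank $R$, it can leave $N$ modes of dimension $R$.

Hendrikx and De Lathauwer [2] compress much further. They compute a CPD from a block row Kronecker-structured (BRKS) linear system, in which each block row keeps one mode intact and reduces the others to dimensions of about $R^{1/(N-1)}$. Their deterministic conditions [2, Theorem 3] assume that the CPD is unique and that uniqueness of the relevant factor matrices survives compression. Their generic conditions [2, Theorem 4] assume generic factor matrices and a rank that does not exceed any tensor dimension. Tensors with collinear factors or several CPDs fall outside this analysis. This raises the question of how far an *arbitrary* tensor can be compressed before its rank drops or spurious CPDs appear.

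In this paper, we answer this question in terms of the *excess* $\sum_n(P_n-1)$ of a $P_1\times\cdots\times P_N$ tensor. Every tensor of order $N\ge2$ and rank $R\ge1$ admits dimensions with

$$\sum_{n=1}^N(P_n-1)\le 2R-2+\min(R-1,\,N-2)\tag{1}$$

for which generic compression preserves the entire set of CPDs. In particular, all but $3R-3$ modes can be contracted away, whatever the order. An excess of $2R-2$ suffices to preserve the rank, exactly as for matrices. The MLSVD guarantees only $N(R-1)$. The dimensions depend on the tensor and can be computed in polynomial time from any decomposition with $R$ terms.

The proof rests on a structure theorem. The terms of any polyadic decomposition, minimal or not, fall into clusters that are determined by the ranks of column subsets of the factor matrices. The CPDs of the tensor are exactly the unions of CPDs of the cluster sums. A cluster with $k$ terms fits in a tensor space of excess at most $2k-2$. All non-minimality and all non-uniqueness are therefore confined to such spaces.

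Earlier guarantees for the CPD of Kronecker-structured compressions use Kruskal-type, sparsity or genericity assumptions [2–4]. The error analysis in Haselby et al. [5] concerns the MLSVD. The closest result to our structure theorem is the generalization of Kruskal's theorem [6] by Lovitz and Petrov [7], which Sivan [8] recently made algorithmic. It is the case in which every cluster consists of one term. Conditions for partial uniqueness of third-order CPDs appear in Guo et al. [9] and in Domanov and De Lathauwer [10].

Clustering terms and restricting to few variables are also established ideas in the reconstruction of arithmetic circuits [11–14]. There they lead to CPD algorithms that run in polynomial time for fixed rank. To our knowledge, that work provides neither sharp bounds nor a correspondence between all CPDs. For border rank, Draisma and Kuttler [15] show, without an explicit bound, that it suffices to examine contractions to a number of modes that depends only on $R$. We obtain an analogue for rank with a linear bound.

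After fixing notation, we prove the structure theorem in Section 2 and the compression bounds in Section 3. In Section 4, we retrieve a CPD from a BRKS system that is chosen knowing only the dimensions and a bound on the rank. In Section 5, we show that the bounds are sharp in the cases stated in the abstract.

### 1.1. Notations and Definitions

We work over $\mathbb F=\mathbb R$ or $\mathbb C$, in exact arithmetic, with tensors $\mathcal X\in\mathbb F^{I_1\times\cdots\times I_N}$ of order $N\ge2$. The mode-$n$, outer and Khatri–Rao products are written $\cdot_n$, $\otimes$ and $\odot$. The mode-$n$ unfolding is $\mathbf X_{[n]}$, and $\mathrm r(\cdot)$ denotes matrix or tensor rank over $\mathbb F$. A property holds *generically* if it holds outside a proper algebraic subset, which may depend on $\mathcal X$.

A *polyadic decomposition* (PD) is an expression

$$\mathcal X=\sum_{r=1}^R\mathbf w_r^{(1)}\otimes\cdots\otimes\mathbf w_r^{(N)}=:[\![\mathbf W^{(1)},\dots,\mathbf W^{(N)}]\!]\tag{2}$$

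with nonzero terms. It is a CPD if $R=\mathrm r(\mathcal X)$. We regard a PD as an unordered collection of rank-1 tensors, which removes the scaling and permutation indeterminacies. The zero tensor has the empty CPD. A *compression* of $\mathcal X$ with generating matrices $\mathbf A^{(n)}\in\mathbb F^{P_n\times I_n}$, $P_n\ge1$, is

$$\mathcal Y=\mathcal X\cdot_1\mathbf A^{(1)}\cdots\cdot_N\mathbf A^{(N)}.\tag{3}$$

We use three standard facts.

- **(F1)** Every subcollection of a CPD is a CPD of its sum. In particular, no nonempty subsum vanishes.
- **(F2)** In a CPD, $\bigodot_{n\ne m}\mathbf W^{(n)}$ has full column rank, since otherwise one term could be absorbed into the others. Hence $\mathbf W^{(m)}$ and $\mathbf X_{[m]}$ have the same column space.
- **(F3)** Consequently, if every $\mathbf A^{(n)}$ is injective on the column space of $\mathbf X_{[n]}$, then compression maps the CPDs of $\mathcal X$ bijectively onto those of $\mathcal Y$.

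We also use the *matroid union theorem* [16, Chapter 42]. Consider $N$ matroids on a common ground set, with rank functions $\rho_n$. The sets $L_1\cup\dots\cup L_N$, with $L_n$ independent in the $n$th matroid, are the independent sets of a matroid. In this matroid, a set $Z$ has rank

$$\min_{S\subseteq Z}\Big(|Z\setminus S|+\sum_{n=1}^N\rho_n(S)\Big).\tag{4}$$

## 2. SPLITTING A POLYADIC DECOMPOSITION INTO CLUSTERS

In this section, the PD in Equation (2) is arbitrary. It need not be minimal.

### 2.1. Computing the Clusters

For a set $Q$ of terms, let $\mathcal X_Q$ be their sum and let $d_n(Q)$ be the dimension of the span of their mode-$n$ vectors. Define

$$f(Q)=\sum_{n=1}^Nd_n(Q)-2|Q|.$$

This function is submodular: $f(F\cup Q)+f(F\cap Q)\le f(F)+f(Q)$.

A nonempty set $Q$ is *dense* if $f(Q)\le f(F)$ for every nonempty $F\subsetneq Q$. It is *strictly dense* if all these inequalities are strict. Singletons are strictly dense. Comparing a dense set with one of its elements gives

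$$\sum_{n=1}^N\big(d_n(Q)-1\big)\le2|Q|-2.\tag{5}$$

If $Q$ is dense and $F$ is any set that meets $Q$, then

$$f(F\cup Q)\le f(F)+f(Q)-f(F\cap Q)\le f(F).\tag{6}$$

The last inequality is strict if $Q$ is strictly dense and $Q\not\subseteq F$.

It follows that the union of two intersecting dense sets is dense. Indeed, a nonempty proper subset $F$ of the union meets one of the two sets. Adding that set and then the other does not increase $f$. If both sets are strictly dense, at least one of these two steps decreases $f$, so the union is strictly dense.

The maximal dense sets therefore partition the terms. We call them *clusters*. The maximal strictly dense sets form a finer partition, into *strict clusters*.

### 2.2. Algorithm

**Algorithm 1: Clusters of a PD.**

1. Set $E=\{1,\dots,R\}$.
2. Among the nonempty subsets of $E$ that minimize $f$, select a set $Q$ with the most elements. For strict clusters, select one with the fewest.
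3. Output $Q$ and remove it from $E$. If $E$ is nonempty, return to step 2.

To verify the algorithm, suppose that $E$ is a union of clusters. A minimizer $Q$ is dense, so it lies in a cluster $K\subseteq E$ with $f(K)\le f(Q)$. A largest minimizer thus equals $K$. Similarly, a smallest minimizer is strictly dense. It equals its strict cluster, which would otherwise have a smaller value of $f$.

Step 2 amounts to minimizing the submodular function $(R+1)f(Q)\mp|Q|$ over the sets containing a given element, once for each element. This takes polynomially many evaluations of $f$ [16, Chapter 45], each consisting of $N$ matrix ranks.

### 2.3. Retrieval of All CPDs From the Clusters

**Theorem 1.** *Consider any PD of a tensor $\mathcal X$.*

1. *The CPDs of $\mathcal X$ are exactly the unions that consist of one CPD of $\mathcal X_K$ for each cluster $K$.*
2. *We have $\mathrm r(\mathcal X)=\sum_K\mathrm r(\mathcal X_K)$, where the sum runs either over the clusters or over the strict clusters.*
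3. *All CPDs of $\mathcal X$ have the same cluster sums $\mathcal X_K$.*

If inequality (5) fails for every set of at least two terms, then all clusters are singletons, and the PD is the unique CPD. This is the theorem of Lovitz and Petrov [7]. In general, a term that forms a cluster by itself occurs in every CPD, and minimality and uniqueness need only be checked within each cluster.

The proof combines matroid union with the substitution method for rank lower bounds [17], in which terms are annihilated by linear maps on the modes. We call a vanishing sum of rank-1 tensors *irreducible* if no nonempty proper subsum vanishes.

Fix an irreducible vanishing sum and a nonempty set $F$ of its terms, and let $Z$ be the set of remaining terms. Let $U_n$ be the span of the mode-$n$ vectors of $F$. For $S\subseteq Z$, put

$$\mu(S)=\sum_{n=1}^N\big(d_n(F\cup S)-d_n(F)\big).$$

A set $L\subseteq Z$ is *removable* if it is a disjoint union of sets $L_1,\dots,L_N$ such that the mode-$n$ vectors of $L_n$ are linearly independent modulo $U_n$. In that case, each mode has a linear map that fixes $U_n$ pointwise and annihilates these vectors. Together, these maps fix every term of $F$ and annihilate every term of $L$.

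By the matroid union theorem, the removable sets are the independent sets of a matroid. By Equation (4), a set that is not removable contains a set $S$ with $\mu(S)<|S|$.

**Lemma 1.** *Every removable set is contained in a removable set with $\mu(Z)$ elements.*

*Proof:* Extend the set to a maximal removable set $L$, with parts $L_n$. By Equation (4), $|L|=|Z\setminus S|+\mu(S)$ for some $S\subseteq Z$. On the other hand,

$$|L|=|L\setminus S|+\sum_n|L_n\cap S|,\qquad |L_n\cap S|\le d_n(F\cup S)-d_n(F).$$

Equality forces $Z\setminus S\subseteq L$. It also forces the mode-$n$ vectors of $L_n\cap S$ to span those of $S$ modulo $U_n$. The mode-$n$ vectors of $L_n\setminus S$ are therefore independent modulo the span of those of $F\cup S$.

Hence there are linear maps on the modes that fix all terms of $F\cup S$ and annihilate all other terms. Applying them to the vanishing sum shows that the subsum over $F\cup S$ vanishes. Irreducibility gives $S=Z$, so $|L|=\mu(Z)$. ∎

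**Lemma 2.** *Let $Q$ be a nonempty set of terms of a PD, and let $Q'$ be a CPD of $\mathcal X_Q$. Suppose that the terms of $Q$ and the negated terms of $Q'$ form an irreducible vanishing sum. Then $Q$ is dense. It is strictly dense if, in addition,*

$$\mathrm r(\mathcal X_Q)<\mathrm r(\mathcal X_F)+|Q\setminus F|\quad\text{for all nonempty }F\subsetneq Q.\tag{7}$$

*Proof:* Put $\delta=1$ if condition (7) holds and $\delta=0$ otherwise. For nonempty $F\subsetneq Q$ and $k=|Q\setminus F|$, we then have

$$|Q'|=\mathrm r(\mathcal X_Q)\le\mathrm r(\mathcal X_F)+k-\delta.\tag{8}$$

We prove $f(Q)\le f(F)-\delta$ by induction on $k$. Here $Z$ is the disjoint union of $Q\setminus F$ and $Q'$.

Suppose first that $Q\setminus F$ is not removable. It then contains a set $S$ with $\mu(S)<|S|$. This set is nonempty, and

$$f(F\cup S)=f(F)+\mu(S)-2|S|\le f(F)-1.$$

Either $F\cup S=Q$, or the induction hypothesis gives $f(Q)\le f(F\cup S)$. The claim follows in both cases.

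Now suppose that $Q\setminus F$ is removable. By Lemma 1, it extends to a removable set $L$ with $|L|=\mu(Z)\ge\mu(Q\setminus F)$. This set contains $|L|-k$ terms of $Q'$. Fixing $F$ and annihilating $L$ expresses $\mathcal X_F$ as the sum of the images of the other terms of $Q'$. Thus

$$\mathrm r(\mathcal X_F)\le|Q'|-(|L|-k).$$

With inequality (8), this gives $\mu(Q\setminus F)\le|L|\le2k-\delta$, which is the claim. ∎

*Proof of Theorem 1:* Statement 1): Subtract any CPD of $\mathcal X$ from the given PD, and partition the resulting vanishing sum into irreducible parts. Each part consists of a set $Q$ of terms of the PD and a set $Q'$ of terms of the CPD. By (F1), $Q$ is nonempty and $Q'$ is a CPD of $\mathcal X_Q$. By Lemma 2, $Q$ lies in a cluster.

Grouping the parts by cluster writes the CPD as a union of PDs of the tensors $\mathcal X_K$. These are CPDs by (F1). Hence the rank is additive over the clusters, and so every union of CPDs of the $\mathcal X_K$ is a CPD of $\mathcal X$.

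Statement 2): It remains to treat strict clusters. Choose the CPD and the partition above so that the number of parts, which is at most $R$, is maximal. Suppose that a part $(Q,Q')$ violates condition (7) for some $F$. Then we can replace $Q'$ by a CPD of $\mathcal X_F$ together with the terms of $Q\setminus F$. This yields a CPD of $\mathcal X$ that admits more parts, a contradiction.

By Lemma 2, every $Q$ therefore lies in a strict cluster. Grouping the parts gives $\mathrm r(\mathcal X)\ge\sum_K\mathrm r(\mathcal X_K)$. The reverse inequality always holds.

Statement 3): Partition the difference of two CPDs into irreducible parts $(Q,Q')$. By Lemma 2, both $Q$ and $Q'$ are dense, so all clusters are unions of parts. Corresponding unions of parts are CPDs of the same tensor. By (F2), they have the same value of $f$.

Let $K$ be a cluster of the first CPD and let $K'$ be the corresponding set in the second. For nonempty $F'\subseteq K'$, let $H'$ be the union of the parts that meet $F'$, and let $H\subseteq K$ correspond to $H'$. By inequality (6),

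$$f(F')\ge f(H')=f(H)\ge f(K)=f(K').$$

Thus $K'$ is dense. By the same argument with the roles exchanged, the cluster containing $K'$ corresponds to a dense set containing $K$. That set equals $K$, so $K'$ is itself a cluster. ∎

## 3. COMPUTING ALL CPDS FROM A KRONECKER-STRUCTURED COMPRESSION

Compression can make clusters merge. By Theorem 1, this is harmless as long as each resulting cluster is compressed without loss.

### 3.1. Computing the Factor Matrices

We use the BRKS system of [2], with generating matrices that are shared among the block rows. Its $m$th block row leaves mode $m$ intact and yields

$$\mathcal B^{(m)}=\mathcal X\cdot_1\mathbf A^{(1)}\cdots\cdot_{m-1}\mathbf A^{(m-1)}\cdot_{m+1}\mathbf A^{(m+1)}\cdots\cdot_N\mathbf A^{(N)}.$$

The compression in Equation (3) is then available as $\mathcal Y=\mathcal B^{(1)}\cdot_1\mathbf A^{(1)}$.

Suppose that a CPD $[\![\mathbf V^{(1)},\dots,\mathbf V^{(N)}]\!]$ of $\mathcal Y$ is the termwise image of a CPD $[\![\mathbf W^{(1)},\dots,\mathbf W^{(N)}]\!]$ of $\mathcal X$. After scaling and ordering the latter such that $\mathbf A^{(n)}\mathbf W^{(n)}=\mathbf V^{(n)}$ for all $n$, we have

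$$\mathbf B^{(m)}_{[m]}=\mathbf W^{(m)}\Big(\bigodot_{n\ne m}\mathbf V^{(n)}\Big)^{\mathrm T}\quad\text{for }m=1,\dots,N.\tag{9}$$

By (F2), these linear systems determine the matrices $\mathbf W^{(m)}$ uniquely. It remains to ensure that every CPD of $\mathcal Y$ is such an image.

### 3.2. Algorithm

Given a PD with $R$ terms and dimensions $P=(P_1,\dots,P_N)$, define

$$c_n(Q)=\min\big(P_n,d_n(Q)\big),\qquad f_P(Q)=\sum_{n=1}^Nc_n(Q)-2|Q|.$$

For generic generating matrices, the compressed mode-$n$ vectors of every set $Q$ span a space of dimension $c_n(Q)$. No term is then mapped to zero, and $f_P$ is the function $f$ of the compressed PD.

We call $P$ *admissible* if every set $Q$ that is dense for $f_P$ satisfies $d_n(Q)\le P_n$ for all $n$. We call $P$ *rank-admissible* if this holds for every strictly dense set. It suffices to test the clusters or strict clusters, which Algorithm 1 computes from $f_P$.

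**Algorithm 2: Dimensions of the compression.**

1. Set $P_n=d_n(\{1,\dots,R\})$ for all $n$. These dimensions are admissible.
2. As long as some $P_n\ge2$ can be lowered by one without losing admissibility, lower it. If only the rank must be preserved, use rank-admissibility instead.

There are fewer than $NR$ reductions, so the algorithm takes polynomially many operations.

### 3.3. Conditions for CPD Retrieval

We first give deterministic conditions on the generating matrices.

**Theorem 2.** *Consider a PD of $\mathcal X$ and a compression $\mathcal Y$ that maps none of its terms to zero. Call a set of terms lossless if every $\mathbf A^{(n)}$ is injective on the span of its original mode-$n$ vectors.*

1. *If all strict clusters of the compressed PD are lossless, then $\mathrm r(\mathcal Y)=\mathrm r(\mathcal X)$.*
2. *If all clusters of the compressed PD are lossless, then compression maps the CPDs of $\mathcal X$ bijectively onto those of $\mathcal Y$. The inverse is given by Equation (9).*

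*Proof:* Statement 1): Theorem 1 applied to the compressed PD, together with (F3), gives

$$\mathrm r(\mathcal Y)=\sum_K\mathrm r(\mathcal Y_K)=\sum_K\mathrm r(\mathcal X_K)\ge\mathrm r(\mathcal X)\ge\mathrm r(\mathcal Y).$$

Statement 2): The same chain holds for the clusters, so all its members are equal. Every CPD of $\mathcal X$ therefore maps to a CPD of $\mathcal Y$. Conversely, by Theorem 1, every CPD of $\mathcal Y$ is a union of CPDs of the $\mathcal Y_K$. By (F3), these are images of CPDs of the $\mathcal X_K$, whose union has $\mathrm r(\mathcal X)$ terms. Thus the map is surjective. Section 3.1 shows that it is injective and gives the inverse. ∎

The generic version, with bounds on the dimensions, is our main result. It places no condition on the factor matrices or on the dimensions $I_n$.

**Theorem 3.** *Consider a tensor $\mathcal X$ of order $N\ge2$ that has a PD with $R\ge1$ terms, for instance a tensor of rank $R$.*

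1. *There are dimensions with $\sum_n(P_n-1)\le2R-2$ for which a generic compression has the same rank as $\mathcal X$.*
2. *There are dimensions with $\sum_n(P_n-1)\le2R-2+\min(R-1,N-2)$ for which a generic compression maps the CPDs of $\mathcal X$ bijectively onto those of $\mathcal Y$, with inverse given by Equation (9).*

*Algorithm 2 computes such dimensions from the PD. The respective preservation property also holds for all larger dimensions.*

*Proof:* Let $P$ be the output of Algorithm 2. Put $\delta=1$ for statement 1) and $\delta=0$ for statement 2). When $\delta=1$, read "strictly dense" and "rank-admissible" throughout.

The preservation properties follow from Theorem 2. For $F\subseteq Q$, the difference $c_n(Q)-c_n(F)$ is nondecreasing in $P_n$. A set that is dense for larger dimensions is therefore dense for $P$, so larger dimensions remain admissible. We bound the excess in three steps.

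*Step 1: Each mode with $P_n\ge2$ has a witness.* Let $P'$ be obtained by lowering $P_n$ by one. Since $P'$ is not admissible, there is a set $Q_n$ that is dense for $f_{P'}$ and has $d_j(Q_n)>P'_j$ for some $j$.

If $d_n(Q_n)<P_n$, then $j\ne n$, and $f_P$ and $f_{P'}$ agree on all subsets of $Q_n$. This contradicts the admissibility of $P$. Hence

$$c_n(Q_n)=P_n.\tag{10}$$

Since $f_P-1\le f_{P'}\le f_P$, the density of $Q_n$ also gives

$$\sum_{j=1}^N\big(c_j(Q_n)-c_j(F)\big)\le2|Q_n\setminus F|+1-\delta\quad\text{for nonempty }F\subsetneq Q_n.\tag{11}$$

*Step 2: Overlapping witnesses.* Form a graph on the modes with $P_n\ge2$, in which two modes are adjacent if their witnesses intersect. Order the modes $n_1,\dots,n_s$ of a connected component such that each mode after the first is adjacent to an earlier one. Let $K_0$ consist of one element of $Q_{n_1}$, and put

$$K_i=K_{i-1}\cup Q_{n_i},\qquad k_i=|K_i\setminus K_{i-1}|,\qquad g_i=\sum_{l=1}^s\big(c_{n_l}(K_i)-1\big).$$

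Then $g_0=0$. By Equation (10), $g_s=\sum_l(P_{n_l}-1)$.

If $k_i=0$, then $g_i=g_{i-1}$. Otherwise, $F=Q_{n_i}\cap K_{i-1}$ is a nonempty proper subset of $Q_{n_i}$. Each $c_j$ is nondecreasing and submodular, so inequality (11) gives

$$g_i-g_{i-1}\le\sum_{j=1}^N\big(c_j(Q_{n_i})-c_j(F)\big)\le2k_i+1-\delta.$$

The last two increments satisfy a better bound. By Equation (10), the summands for $n_1,\dots,n_{i-1}$ already attain their maximum on $K_{i-1}$. For $i\ge s-1$, at most two summands can still grow, each by at most $k_i$. Thus $g_i-g_{i-1}\le2k_i$ for these $i$.

Since $\sum_ik_i=|K_s|-1$, at most $|K_s|-1$ of the $k_i$ are nonzero. Adding the increments yields

$$\sum_{l=1}^s(P_{n_l}-1)\le2(|K_s|-1)+(1-\delta)\min\big(|K_s|-1,\ \max(s-2,0)\big).$$

*Step 3: Summing over components.* The sets $K_s$ of different components are disjoint, so the numbers $|K_s|-1$ add up to at most $R-1$. The numbers $\max(s-2,0)$ add up to at most $N-2$. Modes with $P_n=1$ do not contribute to the excess. This proves both bounds. ∎

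Theorem 3 also yields a test for rank that involves only linearly many modes at a time.

**Corollary 1.** *Let $R\ge1$. A tensor has rank at most $R$ if and only if all its compressions of excess at most $4R-2$ have rank at most $R$.*

*Proof:* Compression does not increase rank. Conversely, suppose that $\mathrm r(\mathcal X)>R$, and take a compression $\mathcal Y$ of smallest excess with $\mathrm r(\mathcal Y)>R$. Some mode of $\mathcal Y$ has dimension at least two. Splitting its indices into two nonempty sets writes $\mathcal Y$ as a sum of two zero-padded compressions of smaller excess. Hence $\mathrm r(\mathcal Y)\le2R$. By Theorem 3, $\mathcal Y$ has a compression of the same rank and of excess at most $4R-2$. This is also a compression of $\mathcal X$. ∎

## 4. COMPUTING A CPD FROM A FIXED BRKS LINEAR SYSTEM

Algorithm 2 requires a PD. In compressed sensing, only measurements and a bound $R$ on the rank are available. In this section, we build a CPD one slice at a time, so that a short PD is always at hand. This follows the iterative compression technique of Reed et al. [18].

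The measurements describe a tensor train, as in cross approximation and streaming tensor train approximation [19, 20]. Tensor trains have been used before to compute CPDs under rank assumptions on the factor matrices [21]. Theorem 1 allows us to drop such assumptions.

### 4.1. Computing the Partial Tensors

Take generating matrices $\mathbf C^{(n)},\mathbf D^{(n)}\in\mathbb F^{I_n\times R}$. For each $n$ and all $a,b\in\{1,\dots,R\}$, one block row contracts every mode $j<n$ with column $a$ of $\mathbf C^{(j)}$ and every mode $j>n$ with column $b$ of $\mathbf D^{(j)}$. It returns a vector of length $I_n$, whose $i$th entry we store as entry $(a,b)$ of a matrix $\boldsymbol\Psi_i^{(n)}$. The index $a$ is omitted for $n=1$, and $b$ is omitted for $n=N$. This BRKS system has at most $R^2\sum_nI_n$ equations.

For $1\le n<N$, let $\mathbf M_n$ be the unfolding of $\mathcal X$ with the first $n$ modes in its rows. Put

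$$\mathbf C_n=\bigodot_{j\le n}\mathbf C^{(j)},\qquad\mathbf D_n=\bigodot_{j>n}\mathbf D^{(j)},\qquad\boldsymbol\Omega_n=\mathbf C_n^{\mathrm T}\mathbf M_n\mathbf D_n.$$

The entries of $\boldsymbol\Omega_n$ are obtained by contracting the measured vectors with columns of $\mathbf C^{(n)}$.

Suppose that $\mathrm r(\mathcal X)\le R$. Generating matrices with unit vectors as columns can select a largest nonsingular submatrix of $\mathbf M_n$. Hence $\mathrm r(\boldsymbol\Omega_n)=\mathrm r(\mathbf M_n)$ holds generically. Substituting a full-rank factorization of $\mathbf M_n$ then shows that

$$\mathbf M_n=\mathbf M_n\mathbf D_n\,\boldsymbol\Omega_n^\dagger\,\mathbf C_n^{\mathrm T}\mathbf M_n,\tag{12}$$

where $\dagger$ denotes the pseudoinverse.

Let $\mathcal X^{(n)}\in\mathbb F^{I_1\times\cdots\times I_n\times R}$ be the tensorization of $\mathbf M_n\mathbf D_n$. Let $\mathcal X^{(N)}$ be $\mathcal X$ with an added mode of dimension one, and put $\mathcal X^{(0)}=1$ and $\boldsymbol\Omega_0=1$. For $n\ge1$, each rank-1 term of $\mathcal X$ contributes a tensor of rank at most one to $\mathcal X^{(n)}$, so $\mathrm r(\mathcal X^{(n)})\le R$.

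Given a PD of $\mathcal X^{(n-1)}$ with terms $\mathbf u_r^{(1)}\otimes\cdots\otimes\mathbf u_r^{(n-1)}\otimes\mathbf h_r$, the $i$th mode-$n$ slice of $\mathcal X^{(n)}$, padded with zeros, equals

$$\sum_r\mathbf u_r^{(1)}\otimes\cdots\otimes\mathbf u_r^{(n-1)}\otimes\mathbf e_i\otimes\big(\boldsymbol\Omega_{n-1}^\dagger\boldsymbol\Psi_i^{(n)}\big)^{\mathrm T}\mathbf h_r.\tag{13}$$

Here $\mathbf e_i$ is the $i$th unit vector. This holds by definition for $n=1$, and by Equation (12) for $\mathbf M_{n-1}$ otherwise.

### 4.2. Algorithm

**Algorithm 3: CPD from a BRKS linear system.** Start from the one-term decomposition of $\mathcal X^{(0)}$. For $n=1,\dots,N$, begin with an empty list and perform the following steps for $i=1,\dots,I_n$.

1. Append the nonzero terms of Equation (13), using the CPD of $\mathcal X^{(n-1)}$.
2. Split the list into clusters with Algorithm 1.
3. For each cluster with at least two terms, express its vectors in bases of their spans and compute a CPD of the resulting tensor. Expand this CPD and substitute it for the cluster.

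The list obtained after step $i=I_n$ serves as the CPD of $\mathcal X^{(n)}$.

### 4.3. Conditions for CPD Retrieval

**Theorem 4.** *Let $\mathrm r(\mathcal X)\le R$, and suppose that an exact CPD solver is used in step 3. With generic generating matrices, Algorithm 3 retrieves a CPD of $\mathcal X$ from at most $R^2\sum_nI_n$ equations. It calls the solver at most $R\sum_nI_n$ times, each time for a tensor of excess at most $4R-2$ that is given by a PD with at most $2R$ terms. The number of other operations is polynomial in $N$, $R$ and $\max_nI_n$.*

*Proof:* We claim that, after step $i$ for mode $n$, the list is a CPD of the tensor obtained from $\mathcal X^{(n)}$ by zeroing all mode-$n$ slices after the $i$th. That tensor has rank at most $R$.

By induction and Equation (13), step 1 produces a PD of this tensor with at most $2R$ terms. Theorem 1 shows that steps 2 and 3 turn it into a CPD, which proves the claim. At most $R$ clusters have two or more terms. By inequality (5), each has excess at most $4R-2$. All remaining work consists of linear algebra and Algorithm 1. ∎

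**Remark:** Applying Algorithm 1 to the output gives the cluster sums of $\mathcal X$. By Theorem 1, every other CPD arises by decomposing these sums separately.

## 5. EXAMPLES

The following examples establish the sharpness claims for $R\ge2$. They apply to all generating matrices, generic or not. Each can be extended to higher order by taking outer products with fixed nonzero vectors.

### 5.1. Matrices

A matrix of rank $R$ retains its rank only if $P_1,P_2\ge R$. Hence the first bound in Theorem 3 is sharp for every order, and the second is sharp for $N=2$. Likewise, the number $4R-2$ in Corollary 1 cannot be replaced by a number below $2R$.

### 5.2. Tensors of High Order

Let $c\in\{2,3\}$, and divide $c(R-1)$ modes of dimension two into $R-1$ groups of $c$ modes. Let the rank-1 tensor $\mathcal T_0$ have the vector $\mathbf e_1$ in every mode. For $r=1,\dots,R-1$, let $\mathcal T_r$ have $\mathbf e_2$ in the modes of group $r$ and $\mathbf e_1$ elsewhere. Put $\mathcal X=\sum_{r=0}^{R-1}\mathcal T_r$.

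Every nonempty set $Q$ of terms satisfies $\sum_n(d_n(Q)-1)\ge c(|Q|-1)$. For $c=2$, all strict clusters are therefore singletons, and $\mathrm r(\mathcal X)=R$. For $c=3$, all clusters are singletons, and the given PD is the unique CPD.

Suppose that $P_n=1$ for a mode in group $r$. If a compressed term vanishes, the rank drops. Otherwise, the compressions of $\mathcal T_0$ and $\mathcal T_r$ are collinear in all but at most $c-1$ modes. For $c=2$, their sum has rank at most one, so the rank drops. For $c=3$, their sum is the outer product of a matrix with fixed vectors. It then has rank at most one or infinitely many CPDs, so the rank or the uniqueness is lost.

Thus $2R-2$ modes may be needed to preserve the rank, and $3R-3$ modes to preserve the CPDs. In particular, bound (1) is sharp for $N\ge3R-3$.

### 5.3. Third-Order Tensors

Let $\mathcal X=[\![\mathbf I_R,\mathbf I_R,\mathbf W]\!]$, where $\mathbf W\in\mathbb F^{2\times R}$ has pairwise independent columns. All clusters are singletons, so this is the unique CPD. Suppose that $P_1+P_2+P_3\le2R+1$ and that the compression $\mathcal Y=\sum_r\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r$ still has rank $R$. We show that $\mathcal Y$ has infinitely many CPDs.

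This is clear if the vectors $\mathbf c_r$ are collinear. Otherwise $P_3\ge2$, and by symmetry we may assume $P_1<R$. After choosing a basis of the span of the $\mathbf c_r$ and rescaling, we have $\mathbf c_r=(1,t_r)^{\mathrm T}$. Take $\mathbf u\ne\mathbf 0$ with $\sum_ru_r\mathbf a_r=\mathbf 0$. For every $t\notin\{t_1,\dots,t_R\}$,

$$\sum_r\frac{u_r}{t_r-t}\,\mathbf a_r\otimes\mathbf c_r=\Big(\sum_r\frac{u_r}{t_r-t}\,\mathbf a_r\Big)\otimes(1,t)^{\mathrm T}.$$

Solve this identity for one product $\mathbf a_r\otimes\mathbf c_r$ with $u_r\ne0$, and substitute the result into $\mathcal Y$. This gives a sum of $R$ terms, one of which has mode-3 vector $(1,t)^{\mathrm T}$. No term vanishes, because $\mathrm r(\mathcal Y)=R$. Different values of $t$ give different CPDs. Hence bound (1) is sharp for $N=3$.

## 6. CONCLUSION AND FURTHER WORK

We have shown that every polyadic decomposition splits into efficiently computable clusters that can be decomposed independently. As a consequence, every tensor of rank $R$ has a Kronecker-structured compression of excess at most $2R-2$ that preserves its rank, and one of excess at most $3R-3$ that preserves all its CPDs. Neither statement requires genericity of the tensor or uniqueness of its CPD. Given an exact solver for tensors of excess at most $4R-2$, a CPD can also be retrieved from a BRKS system that is fixed in advance.

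The results concern exact rank. They do not cover noise or border rank, and they do not make the decomposition of a single cluster easy. The best version of bound (1) for $3<N<3R-3$ remains to be determined, as does the best number in Corollary 1, which lies between $2R$ and $4R-2$.

## REFERENCES

1. Bro R, Andersson CA. Improving the speed of multiway algorithms: Part II: Compression. *Chemometr Intell Lab Syst.* (1998) 42:105–13.
2. Hendrikx S, De Lathauwer L. Block row Kronecker-structured linear systems with a low-rank tensor solution. *Front Appl Math Stat.* (2022) 8:832883.
3. Sidiropoulos ND, Kyrillidis A. Multi-way compressed sensing for sparse low-rank tensors. *IEEE Signal Process Lett.* (2012) 19:757–60.
4. Sidiropoulos ND, Papalexakis EE, Faloutsos C. Parallel randomly compressed cubes: a scalable distributed architecture for big tensor decomposition. *IEEE Signal Process Mag.* (2014) 31:57–70.
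5. Haselby C, Iwen MA, Needell D, Rebrova E, Swartworth W. Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. (2023). arXiv:2308.13709.
6. Kruskal JB. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* (1977) 18:95–138.
7. Lovitz B, Petrov F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math Sigma.* (2023) 11:e27.
8. Sivan S. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. (2026). arXiv:2609.13693.
9. Guo X, Miron S, Brie D, Stegeman A. Uni-mode and partial uniqueness conditions for CANDECOMP/PARAFAC of three-way arrays with linearly dependent loadings. *SIAM J Matrix Anal Appl.* (2012) 33:111–29.
10. Domanov I, De Lathauwer L. On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part I: Basic results and uniqueness of one factor matrix. *SIAM J Matrix Anal Appl.* (2013) 34:855–75.
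11. Karnin ZS, Shpilka A. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In: *Proceedings of CCC* (2009).
12. Bhargava V, Saraf S, Volkovich I. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In: *Proceedings of STOC* (2021).
13. Peleg S, Shpilka A, Volk BL. Tensor reconstruction beyond constant rank. In: *Proceedings of ITCS* (2024).
14. Bhargava V, Shringi D. Faster & deterministic FPT algorithm for worst-case tensor decomposition. In: *Proceedings of ICALP* (2025).
15. Draisma J, Kuttler J. Bounded-rank tensors are defined in bounded degree. *Duke Math J.* (2014) 163:35–63.
16. Schrijver A. *Combinatorial Optimization: Polyhedra and Efficiency.* Berlin: Springer (2003).
17. Alexeev B, Forbes MA, Tsimerman J. Tensor rank: some lower and upper bounds. In: *Proceedings of CCC* (2011).
18. Reed B, Smith K, Vetta A. Finding odd cycle transversals. *Oper Res Lett.* (2004) 32:299–301.
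19. Oseledets I, Tyrtyshnikov E. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.* (2010) 432:70–88.
20. Kressner D, Vandereycken B, Voorhaar R. Streaming tensor train approximation. *SIAM J Sci Comput.* (2023) 45:A2610–31.
21. Zniyed Y, Boyer R, de Almeida ALF, Favier G. High-order CPD estimation with dimensionality reduction using a tensor train model. In: *Proceedings of EUSIPCO* (2018).
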